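\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bb}{\boldsymbol{\beta}}

\title{Attribute noise robustness of squared loss: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit linear classification with binary features that are all flipped at
once with an unknown probability $p<0.5$ (Sy-De attribute noise). Petety,
Tripathi and Hemachandra showed that squared loss with origin passing linear
classifiers is robust to this noise. We prove their theorem by one chain of four
equalities, without computing the corrupted risk or either minimizer. The proof
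covers every distribution and every choice of minimizers, including the singular
cases that the original argument leaves out. Two counter examples mark the limits
of the result. Robustness can fail under an active norm bound, and the companion
claim about $0$-$1$ loss with two independently flipped features is false.
\end{abstract}

\section{Introduction}
Training data often reach a learner with errors in the features, at a rate that
nobody knows. It is then useful to have a loss function whose minimizer
classifies equally well whether or not the errors are present.
\citet[Theorem~1]{petety} showed that squared loss is such a loss when all the
binary features flip together. This is their main result, and the only theorem
there that concerns arbitrary dimension. Their proof expands the corrupted risk,
differentiates both risks, and solves for both minimizers by inverting the second
moment matrix of the features, which need not be invertible.

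The closest arguments come from label noise. \citet[Theorem~2]{manwani} made the
same computation and found that noise multiplies the least squares solution by
$1-2p$. \citet{rooyen} read this factor from the closed form solution, observing
that noise preserves the second moments and rescales the feature--label
correlation. \citet[Corollary~1]{shoham} need no invertibility and treat all
scale invariant classes, with several labels. They split squared loss into a
symmetric loss and a regularizer, move the noise into the weight of the
regularizer, complete the square, and rescale the class. This matches each noisy
minimizer with \emph{some} clean minimizer. To reach the theorem above for all
minimizers, one would add a reduction from attribute noise to label noise and a
uniqueness argument.

Our contribution is a proof that compares two arbitrary minimizers directly. It
needs no matrix, closed form, completion of squares, reduction to label noise or
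separate uniqueness step. The factor $1-2p$ and the behaviour of the moments are
due to the works above. The tools are classical: least squares residuals are
orthogonal to the hypothesis class, and one tests this against the difference of
two candidate solutions, as in the usual proof that projections are unique.

\section{Problem description}
Let $(\X,Y)$ have an arbitrary distribution $D$ on $\{-1,1\}^n\times\{-1,1\}$.
Noise replaces $\X$ by $\tilde{\X}$ and keeps $Y$, and $\tilde D$ denotes the
distribution of $(\tilde{\X},Y)$. We use the two models of \citet{petety}, in
both of which the flips are independent of $(\X,Y)$. Under \textbf{symmetric
dependent (Sy-De)} noise, $\tilde{\X}=-\X$ with probability $p$ and
$\tilde{\X}=\X$ otherwise. Under \textbf{asymmetric independent (Asy-In)} noise,
the coordinates flip independently, the $j$th with probability $p_j$.

For a distribution $P$, the symbol $\E_P$ averages over $(\x,y)\sim P$, and we
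abbreviate $f(\x)$ to $f$ inside it. The $0$-$1$ risk and the squared risk of a
classifier $f$ are
\[
R_P(f)=P\big(yf(\x)<0\big),\qquad R_{P,l_{sq}}(f)=\E_P[(y-f)^2].
\]
The origin passing linear classifiers form the vector space
$\mathcal{H}_0=\{\x\mapsto\bb^T\x:\bb\in\mathbb{R}^n\}$. Minimizing a squared
risk over $\mathcal{H}_0$ is a finite least squares problem, so minimizers exist.
They need not be unique.

\begin{defn}[after \citealp{petety}]
A loss is attribute noise robust over a class of classifiers if
$R_D(\tilde f^*)=R_D(f^*)$ whenever $f^*$ and $\tilde f^*$ minimize its expected
value over that class under $D$ and $\tilde D$, respectively.
\end{defn}

\section{Robustness of squared loss and its limits}
We begin with Sy-De noise. The setup of \citet{petety} mentions a bound
$\|\bb\|_2\le B$, but their proof minimizes without it. Example~\ref{exa:bound}
shows that the theorem cannot hold for arbitrary $B$. Theorem~\ref{thm:main}
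covers the two readings consistent with their proof: no bound, or a bound that
admits a clean least squares solution. The proof and the calculations for the
examples are in the Supplementary Material.

\begin{example}\label{exa:bound}
Let $D$ give probability $0.9$ to $\x=(1,1,1)$, $y=1$ and probability $0.1$ to
$\x=(-1,1,1)$, $y=-1$. Take $B=9/26$ and $p=1/3$. Among origin passing
classifiers with $\|\bb\|_2\le B$, the clean squared risk has the unique
minimizer $\bb^*=(7,4,4)/26$, with $R_D(f^*)=0.1$. Every corrupted minimizer has
$R_D(\tilde f^*)=0$.
\end{example}

\begin{theorem}\label{thm:main}
Let $D$ be any distribution and let $\tilde D$ be its Sy-De corruption with rate
$0\le p<0.5$. If $f^*$ and $\tilde f^*$ are any minimizers over $\mathcal{H}_0$
of $R_{D,l_{sq}}$ and $R_{\tilde D,l_{sq}}$, respectively, then
$\tilde f^*(\X)=(1-2p)f^*(\X)$ almost surely, and
\[
R_D(\tilde f^*)=R_D(f^*).
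\]
The same holds for minimizers subject to $\|\bb\|_2\le B$, provided some
unconstrained clean minimizer satisfies this bound.
\end{theorem}

\begin{remark}
The reason is parity. A classifier in $\mathcal{H}_0$ is odd, so noise multiplies
its correlation with the label by $1-2p$. A product of two such classifiers is
even, so noise leaves it unchanged. Accordingly, the proof of the first assertion
applies verbatim to any vector space of odd functions on the cube.
\end{remark}

We turn to Asy-In noise. Theorem~2 of \citet{petety} asserts that, for $n=2$,
$0$-$1$ loss with classifiers $bx_1+x_2+c$ is robust for every distribution and
all $p_1,p_2<0.5$. The argument given there inspects plots for one choice of
probabilities and noise rates. We offer no proof of this assertion, because it is
false. The following counter example carries the class imbalance of their own one
dimensional Example~1 over to all four points of the square.

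\begin{example}\label{exa:asy}
Take any $0<q<p_1<0.5$ and $0\le p_2<0.5$. Give each of $(1,\pm1)$ label $1$ and
probability $q/2$, and each of $(-1,\pm1)$ label $-1$ and probability $(1-q)/2$.
Among classifiers $bx_1+x_2+c$, the least clean $0$-$1$ risk is $0$, while every
minimizer $\tilde f^*$ of the corrupted $0$-$1$ risk has
$R_D(\tilde f^*)\ge q/2$. This holds whether or not $c\ne0$ is required, and
whatever fixed loss is charged for a tie $f(\x)=0$.
\end{example}

\begin{remark}
A low noise version of the assertion is true, for every $n$ and every class of
classifiers. Let $\delta=1-\prod_j(1-p_j)$ be the probability that some feature
flips. Then $(1-\delta)R_D\le R_{\tilde D}\le(1-\delta)R_D+\delta$, so minimizers
of the two $0$-$1$ risks satisfy
$0\le R_D(\tilde f^*)-R_D(f^*)\le\delta/(1-\delta)$. Since $R_D$ takes finitely
many values, the difference is $0$ for all small enough $\delta$. By
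Example~\ref{exa:asy}, the threshold must depend on $D$.
\end{remark}

\section{Looking forward}
Independent flips shrink the mixed moments $\E[X_iX_j]$, $i\neq j$, and so break
the first equality in our proof. It would be useful to describe the distributions
for which squared loss is nevertheless Asy-In robust. Example~\ref{exa:asy}
raises the same question for $0$-$1$ loss, already with two features.

\newpage
\begin{center}
\Large\textbf{Supplementary material}
\end{center}
\appendix

\section{Proofs}
\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
Put $\lambda=1-2p>0$ and $h=\tilde f^*-\lambda f^*\in\mathcal{H}_0$. If $u$
minimizes $R_{P,l_{sq}}$ over $\mathcal{H}_0$, then $\E_P[uh]=\E_P[yh]$, because
the polynomial $t\mapsto\E_P[(y-u-th)^2]$ is least at $0$ and so has no linear
term. This gives the second and fourth equalities in
\[
\E_D[\tilde f^*h]
=\E_{\tilde D}[\tilde f^*h]
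=\E_{\tilde D}[yh]
=\lambda\,\E_D[yh]
=\lambda\,\E_D[f^*h].
\]
The first and third hold because a flip, which has probability $p$, preserves
$\tilde f^*h$ and negates $yh$. Subtracting the two ends gives $\E_D[h^2]=0$.
Thus $\tilde f^*(\X)=\lambda f^*(\X)$ almost surely, so the two classifiers have
the same sign almost surely and the same $0$-$1$ risk.

For the last assertion, let $f$ be an unconstrained clean minimizer within the
bound. We have shown that $\lambda f$ agrees with an unconstrained corrupted
minimizer at $\X$, hence also at $-\X$, so it is one itself. It lies within the
bound since $0<\lambda\le1$. The bound therefore changes neither minimum value,
and all constrained minimizers are unconstrained minimizers.
\end{proof}

\section{Details of counter examples}
The proof above does not depend on this section.

\subsection{Counter example \ref{exa:bound}}
The vector $\bb^*=(7,4,4)/26$ has norm $9/26=B$. Its classifier $f^*$ takes the
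values $15/26$ and $1/26$ at the two data points. It misclassifies only the
second, so $R_D(f^*)=0.1$. Also,
\[
\E_D[(y-f^*)\x]
=\frac{9}{10}\cdot\frac{11}{26}\,(1,1,1)
-\frac{1}{10}\cdot\frac{27}{26}\,(-1,1,1)
=\frac95\,\bb^*.
\]
Hence every $f(\x)=\bb^T\x$ satisfies
\[
R_{D,l_{sq}}(f)-R_{D,l_{sq}}(f^*)
=\E_D[(f-f^*)^2]+\frac{18}{5}\big(B^2-\bb^T\bb^*\big).
\]
By the Cauchy--Schwarz inequality, the last term is positive when
$\|\bb\|_2\le B$ and $\bb\ne\bb^*$. So $\bb^*$ is the unique clean minimizer
within the bound. The corrupted risk is
\[
R_{\tilde D,l_{sq}}(f)
=\E_D\Big[\tfrac23(y-f)^2+\tfrac13(y+f)^2\Big]
=\E_D[(f-y/3)^2]+\tfrac89.
\]
Both data points have $y=x_1$, so the value $8/9$ is attained by
$\bb=(1/3,0,0)$, whose norm is $9/27<B$. Every corrupted minimizer therefore
equals $y/3$ at both points and has clean $0$-$1$ risk $0$.

\subsection{Counter example \ref{exa:asy}}
The classifier $3x_1+x_2+1$ has the sign of $x_1=y$ at all four points, so the
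least clean risk is $0$. The corrupted risk takes finitely many values and thus
has minimizers.

Under $\tilde D$, the second feature is uniform and independent of the first
feature and the label. So each of the two points $(s,\pm1)$ carries the same mass
$u_s$ with label $1$ and the same mass $v_s$ with label $-1$, where
\[
u_1=\frac{q(1-p_1)}2,\quad v_1=\frac{(1-q)p_1}2,\quad
u_{-1}=\frac{qp_1}2,\quad v_{-1}=\frac{(1-q)(1-p_1)}2.
\]
Both $v_1-u_1=(p_1-q)/2$ and $v_{-1}-u_{-1}=(1-p_1-q)/2$ are positive.

Describe $f(\x)=bx_1+x_2+c$ by the two free parameters $t_s=bs+c$, $s=\pm1$, so
that $f(s,\pm1)=t_s\pm1$. Replace each $t_s$ by $-|t_s|$. The contribution of the
points $(s,\pm1)$ to the corrupted risk changes as follows.
\begin{itemize}
\item If $t_s<1$, both signs stay the same, and so does the contribution.
\item If $t_s=1$, the values $(2,0)$ become $(0,-2)$. The tied mass is unchanged,
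and the contribution falls by $v_s-u_s$.
\item If $t_s>1$, both values turn from positive to negative, and the
contribution falls by $2(v_s-u_s)$.
\end{itemize}
If $t_1\ge1$, the new classifier thus has strictly smaller corrupted risk, and
its intercept $-(|t_1|+|t_{-1}|)/2$ is nonzero. Hence every corrupted minimizer
has $t_1<1$, that is, $\tilde f^*(1,-1)<0$. Under $D$ the point $(1,-1)$ has
label $1$ and probability $q/2$, so $R_D(\tilde f^*)\ge q/2>0$.

\end{document}
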